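# Agnostic Learning with Nontrivial Savings: What Queries and Product Structure Are Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karchmer (2023) agnostically learns circuits with few degree-$d$ gates in time about $2^{n-n/(d+1)}$. His algorithm needs membership queries and a product distribution, and he proposes removing both requirements. We show that, for low-degree methods, removing either one makes the savings exponentially small in $d$. The hard concept is a single noisy $\mathsf{SYM}^+$ gate of degree $d$ and polynomial size. With high probability, its labels on $2^{n-s}$ uniform examples are:

- exactly $\Omega(s^2)$-wise independent, for $s=16n/2^{d/6}$;
- exactly $\lfloor n2^{d/6}\rfloor$-wise independent, for some $s=O(dn\log n/2^d)$. This value of $s$ is optimal up to a factor $O(d\log n)$.

We also prove a bound against all algorithms. For $k\ge3$, the functions with a $k$-party protocol of cost $O(\sqrt n)$ under every balanced partition have VC dimension $2^{n-n/k\pm O(\sqrt n)}$.

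The main tools are two rank bounds for sets of Boolean points on which low-degree polynomials cancel.

## 1 Introduction

In agnostic learning, the labels are arbitrary, and the learner must predict them almost as well as the best function in a *touchstone class*. On $\{0,1\}^n$ this is always possible in time about $2^n$. Following Servedio and Tan [ST17], a learner running in time $2^{n-s}$ is said to have *savings* $s$.

Karchmer [Kar23] obtained savings of about $n/k$ for functions with cheap $k$-party number-on-forehead (NOF) protocols. Taking $k=d+1$, he derived learners for four classes. Classes 1 and 2 are small circuits and shallow decision trees built from degree-$d$ polynomial threshold functions (PTFs). Classes 3 and 4 are their analogues with $\mathsf{SYM}^+$ gates. The degree may be as large as $(\log n)^{0.99}$.

These learners make membership queries, and their examples must consist of $k$ independent blocks. Karchmer notes that an extension to arbitrary distributions would also remove the queries, by a result of Feldman [Fel09], and he leaves this as a goal. We ask how much of the savings could survive such an extension.

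### 1.1 Our Results

We describe the results informally here. Throughout, $k=d+1$ and $d\le\frac13\log n$.

**Learning without queries.** We construct a random concept that has constant correlation with a function lying in all four classes. On $2^{n-s}$ uniform examples, every $D$ of its labels are independent fair coins, in each of two regimes (Theorem 4.1):

- $s=16n/2^{d/(2j+2)}$ and $D=\Omega(s^j)$, for any fixed $j$;
- $s=O(dn\log n/2^d)$ and $D=\lfloor n2^{d/6}\rfloor$.

The first regime is meant for constant degree, where $j=2$ gives $D=\Omega(n^2)$. The second is meant for growing degree.

**A nearly matching predictor.** At $s\approx n/(2^k-1)$, a product of $2^k-1$ sample labels already gives weak prediction (Theorem 5.1). So for $d=\omega(\log\log n)$, the threshold for low-degree prediction is $s=n/2^{(1\pm o(1))d}$.

### 1.2 Some Applications of Our Results

Precise statements are in Section 6.

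**Low-degree and bounded-depth learners.** No polynomial of degree less than $D$ in the labels can predict a new label, even after unlimited computation on the unlabelled points. For large enough $j$, the same holds for constant-depth circuits of size $2^{n^2}$. For comparison, the basic predictor of [Kar23] has degree less than $2^k$.

**Queries under arbitrary distributions.** The same limits on the savings hold with queries, if the example distribution is unrestricted.

**Exact learning and compression.** A separate construction shows that no algorithm, whatever its running time, saves more than $n/k+O(\sqrt n)$ in queries when learning protocols of cost $O(\sqrt n)$ over arbitrary distributions. The same limit applies to exact learning and compression.

### 1.3 Our Approach

We choose the noise so that a small set of labels can be correlated only if its points form a *trade*. This is a set that can be signed so that every degree-$d$ polynomial sums to zero on it. We prove that the rank of a trade is an exponentially small fraction of its size. Trades therefore have short descriptions, and a random sample avoids all the small ones.

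### 1.4 Related Results and Discussion

The closest work is [Kar23]. The obstacle discussed there concerns polylogarithmic degree and rests on conjectured pseudorandom functions in $\mathsf{ACC}^0$. Our bounds apply at the degrees that its algorithm handles. We know of no earlier lower bound for these classes in which the savings decay with the degree.

Karchmer [Kar24] learns from random examples using a different kind of protocol, in which one party holds the concept and the other holds the example. Recent algorithms for functions of halfspaces [APS26] and depth-three circuits [CFPS26] concern other classes. Short dependencies among examples have been used to learn noisy parities [BKW03] and noisy polynomials over $\mathbb F_2$ [BSV19]. Excluding them is the standard way to rule out linear tests in cryptography [CRR21]. Our notion of a low-degree predictor follows [SW22], and our cosine noise is modelled on periodic neurons [SZB21].

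Modulo 2, a trade is a word in a Reed–Muller code of very high rate; see [KLP12, ASW15] for weight distributions. Ward [War92] showed that a binary code whose weights are divisible by $2^d$ has rate $O(d/2^d)$. Lemma 4.4 obtains a bound of this form, with an extra logarithm, from parity conditions alone. Its proof uses the spread lemma [ALWZ21, FKNP21], and it merges cosets in rounds, somewhat as in [San19].

**How far do these bounds go?** Apart from Theorem 6.3, they concern restricted algorithms. This restriction is hard to avoid: if $\mathsf P=\mathsf{NP}$, our gates are learnable in polynomial time for constant $d$. Bounded independence does not exclude algebraic decoding [HW21], although we know of no such attack on our concept. For constant $d$, we determine the threshold only up to a constant factor in the exponent of $2^{-d}$.

## 2 Extended Technical Overview

An *$s$-sample* is the set $X$ of distinct points among at most $2^{n-s}$ independent uniform draws from $\{0,1\}^n$. For every fixed set $S$, a union bound gives
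$$\Pr[S\subseteq X]\le 2^{-s|S|}.\tag{1}$$
Random signs are *$D$-wise independent* if any $D$ of them are independent and uniform. Equivalently, every nonempty product of at most $D$ of them has mean zero.

**One partition.** The argument is simplest when the protocol has to work for only one partition, which is all that the algorithm of [Kar23] uses. Split $x$ into $k$ blocks of $n/k$ bits. Let $g=g_1\cdots g_k$, where the $g_i$ are independent uniformly random sign functions and $g_i$ ignores block $i$. Then $g$ has a protocol of cost $k+1$. Obtain $y$ by flipping each value of $g$ independently with probability $1/4$.

**Proposition 2.1.** *Let $s\ge n/2^{k-1}+k\log D+\sigma$, where $\sigma\ge1$. Except with probability $2^{1-\sigma}$ over an $s$-sample $X$, the labels $(y(x))_{x\in X}$ are $D$-wise independent.*

*Proof.* A *line* is a set obtained by fixing all blocks but one. The product of the labels on a nonempty set $S$ has mean zero unless $S$ meets every line in an even number of points.

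A nonempty set with this property on $l$ blocks has at least $2^l$ points. Indeed, its first block takes at least two values, and induction applies to each slice. Hence every value that a block takes on $S$ is taken at least $2^{k-1}$ times.

If $|S|=w\le D$, we can describe $S$ by listing at most $w/2^{k-1}$ values per block and then choosing $w$ points of the resulting grid. This gives at most $2^{nw/2^{k-1}}D^{kw}$ sets. By (1), the probability that $X$ contains one of them is at most $\sum_{w\ge1}2^{-\sigma w}$. ∎

For fixed $k$, this is within a factor of two of Theorem 5.1. However, $g$ is made of exponentially large random tables, so the proposition says nothing about Classes 1–4.

**Towards a single gate.** When a polynomial replaces the tables, the points of a dependency need not share any blocks. We use rank in place of the number of block values, and we bound it in two ways.

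Over $\mathbb R$, large rank gives a low-degree polynomial that is concentrated on few points of the trade. Restricting to a subcube and taking a power makes one point outweigh all the others. No choice of signs can cancel that point.

Over $\mathbb F_2$, we intersect the trade with a random subspace of codimension $d-1$ through a point $x$. This gives a linear relation for $x$ in which each other point appears with probability about $2^{-d}$ or less. By the spread lemma, a sparse random subset contains all but two points of such a relation. Modulo the span of that subset, $x$ coincides with another point. Repeating this $O(d)$ times collapses the trade.

## 3 Preliminaries

Logarithms are in base 2. For $I\subseteq[n]$, write $x^I=\prod_{i\in I}x_i$.

**Gates and protocols.** A $\mathsf{SYM}^+$ gate of degree $d$ and size $q$ is an arbitrary sign-valued function of $p(x)$, where $p$ is a multilinear integer polynomial of degree at most $d$ with coefficients of magnitude at most $q$. A PTF is the sign of a real polynomial.

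In a $k$-party NOF protocol, party $i$ sees every block except the $i$th, and the parties broadcast bits. As in [Kar23], $\Pi[k,c]$ is the class of functions with a deterministic protocol of cost $c$ for *every* partition into $k$ equal blocks. We assume that $k$ divides $n$ when discussing protocols.

**Trades and ranks.** A nonempty set $S\subseteq\{0,1\}^n$ is a *$d$-trade* if there are signs $t:S\to\{-1,1\}$ such that $\sum_{x\in S}t(x)P(x)=0$ for every real polynomial $P$ of degree at most $d$.

Let $h_j(S)$ be the real rank of the vectors $(x^I)_{|I|\le j}$ for $x\in S$. Let $r(S)$ be the rank over $\mathbb F_2$ of the vectors $v(x)=(1,x)$ for $x\in S$.

We use two published results in the main proof.

**Fact 3.1** ([KS05, BHL12]). *If $T\subseteq\{0,1\}^n$ has at least $2^b$ points, for an integer $b$, then $h_j(T)\ge\sum_{i\le j}\binom bi$.*

This bound holds for rank over $\mathbb F_2$, and hence over $\mathbb R$.

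**Fact 3.2** (Spread lemma [FKNP21]). *There is a constant $C_1$ with the following property. Let $|S|\ge2$, and let $T$ be a random subset of $S$ with $\Pr[A\subseteq T]\le\beta^{|A|}$ for all $A\subseteq S$. Let $R$ contain each element of $S$ independently with probability $\min\{1,C_1\beta\log|S|\}$. Then, with probability at least $1/2$, $R$ contains a set in the support of $T$.*

## 4 A Single Gate with Independent Labels

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds. Fix an integer $j\ge1$, let $1\le d\le\frac13\log n$, and suppose that either*

- *(a) $s\ge16n\,2^{-d/(2j+2)}$ and $D=\binom{\lfloor s/4\rfloor}{j}$, or*
- *(b) $s\ge Cdn\,2^{-d}\log n$ and $D=\lfloor n2^{d/6}\rfloor$.*

*Then there is a random pair of functions $g,y:\{0,1\}^n\to\{-1,1\}$ with these properties.*

1. *The function $g$ is a $\mathsf{SYM}^+$ gate of degree $d$ and size $n^{O(1)}$. It is computed by a circuit of $O(d\log n)$ degree-$d$ PTF gates, and by a decision tree of depth $O(d\log n)$ with such queries. It lies in $\Pi[d+1,O(d\log n)]$.*
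2. *For every fixed nonempty $Z\subseteq\{0,1\}^n$, we have $\mathbb E_{x\in Z}[g(x)y(x)]\ge1/5$, except with probability $400/|Z|$.*
3. *Except with probability $2^{1-s/2}$ over an $s$-sample $X$, the labels $(y(x))_{x\in X}$ are $D$-wise independent, and every nonempty product of them has mean at most $2^{-D}$ in absolute value.*

**The construction.** Let $q$ be the least power of two greater than $\max\{D,2\}$. Choose
$$p(x)=\sum_{|I|\le d}a_Ix^I$$
with independent uniform coefficients $a_I\in\{0,\dots,q-1\}$. Set $g(x)=1$ if $(p(x)+q/4)\bmod q<q/2$, and $g(x)=-1$ otherwise. Given $p$, draw the signs $y(x)$ independently, with
$$\mathbb E[y(x)\mid p]=\tfrac12\cos(2\pi p(x)/q).$$
The function $y$ is drawn once, so repeated examples have the same label.

*Proof of Theorem 4.1.* There are three steps.

1. Lemma 4.1 gives the first two properties.
2. Lemma 4.2 gives the third whenever $X$ contains no $d$-trade of size at most $D$.
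3. Lemmas 4.3 and 4.4 bound the ranks of a trade. From them, Lemma 4.5 deduces that there are at most $2^{sw/2}$ trades of each size $w\le D$.

By (1), the probability that $X$ contains such a trade is at most $\sum_{w\ge1}2^{-sw/2}\le2^{1-s/2}$. ∎

### 4.1 From Labels to Trades

**Lemma 4.1** (The concept). *Properties 1 and 2 hold.*

*Proof.* We have $q=n^{O(1)}$, so $g$ is a $\mathsf{SYM}^+$ gate of the stated size.

The integer $p(x)+q/4$ has $O(d\log n)$ bits, and one of them determines $g(x)$. Compute the bits starting from the most significant. Each is a threshold of $p(x)$ minus a linear combination of the earlier bits. This gives the circuit and the decision tree.

Under any partition into $d+1$ blocks, each monomial is visible to some party, as in [HG91]. Each party announces the sum of its assigned terms modulo $q$, which determines $g(x)$.

For property 2, let $x\ne x'$ differ in coordinate $i$. Varying $a_\emptyset$ and $a_{\{i\}}$ shows that $(p(x),p(x'))$ is uniform modulo $q$. The signs $g(x)y(x)$ are therefore pairwise independent. Each has mean
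$$\tfrac12\mathbb E\,|\cos(2\pi p(x)/q)|\ \ge\ \tfrac12\mathbb E\cos^2(2\pi p(x)/q)=\tfrac14 .$$
Chebyshev's inequality completes the proof. ∎

**Lemma 4.2** (Correlations). *For nonempty $S$, the mean of $\prod_{x\in S}y(x)$ has absolute value at most $2^{-|S|}$. It is zero if $|S|\le D$ and $S$ is not a $d$-trade.*

*Proof.* Write each cosine as an average of two exponentials, and average over the coefficients of $p$. This gives
$$\mathbb E\prod_{x\in S}y(x)=4^{-|S|}\cdot\#\Big\{t\in\{-1,1\}^S:\ \sum_{x\in S}t(x)x^I\equiv0 \pmod q\ \text{ for all }|I|\le d\Big\}.$$
There are at most $2^{|S|}$ choices of $t$. If $|S|\le D<q$, each congruence is an equality of integers, so any solution makes $S$ a trade. ∎

### 4.2 Trades Have Small Rank

**Lemma 4.3** (Real rank). *Every $d$-trade $S$ satisfies $h_j(S)\le4\cdot2^{-d/(2j+2)}|S|$ for all $j\ge1$.*

*Proof.* Put $K=|S|/h_j(S)$. Let $\Gamma$ be the orthogonal projection of $\mathbb R^S$ onto the restrictions of polynomials of degree at most $j$. Its trace is $h_j(S)$, so some diagonal entry $\Gamma_{zz}$ is at least $1/K$. Let $u$ be column $z$ of $\Gamma$. Then $u$ is the restriction of a polynomial of degree at most $j$, and
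$$u(z)=\Gamma_{zz}=\sum_{x\in S}u(x)^2 .$$

Give each $x\in S$ the weight $\nu(x)=u(x)^2$. For a subcube $Q$ of positive weight, define
$$\kappa(Q)=\frac{\sum_{x\in S\cap Q}\nu(x)}{\max_{x\in S\cap Q}\nu(x)}\ \ge1 .$$
The whole cube has $\kappa\le1/\Gamma_{zz}\le K$.

Starting from the whole cube, repeat the following step. Let $x$ be a heaviest point of $S\cap Q$. If another point $x'$ of $S\cap Q$ has $\nu(x')\ge\nu(x)/2$, split $Q$ into $Q_0$ and $Q_1$ on a coordinate where $x$ and $x'$ differ. Then
$$\min\{\kappa(Q_0),\kappa(Q_1)\}\le\frac{\nu(S\cap Q)}{\nu(x)+\nu(x')}\le\frac23\,\kappa(Q).$$
Continue with the half that attains the minimum.

The process stops after at most $\log_{3/2}K\le2\log K$ steps. In the final subcube $Q$, every point other than the heaviest point $x$ has weight less than $\nu(x)/2$. Together these points have weight at most $(K-1)\nu(x)$. Hence, for $a=\lceil\log K\rceil+1$,
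$$\sum_{x'\in S\cap Q,\ x'\ne x}\nu(x')^a\le2^{-(a-1)}(K-1)\,\nu(x)^a<\nu(x)^a .$$
No signed sum of the polynomial $\mathbf 1_Q\cdot u^{2a}$ over $S$ can vanish, so its degree must exceed $d$. Thus
$$d<2\log K+2j(\log K+2),$$
which gives $\log K>d/(2j+2)-2$. ∎

The next lemma has the correct exponent, at the price of a logarithm. For comparison, a subcube of dimension $d+1$ is a $d$-trade with $r(S)/|S|=(d+2)/2^{d+1}$.

**Lemma 4.4** (Binary rank). *There is a constant $C_0$ such that the following holds for $d\ge1$. Suppose that $S$ is nonempty and that every polynomial over $\mathbb F_2$ of degree at most $d$ sums to zero on $S$. Then*
$$r(S)\le C_0\,d\,2^{-d}\,|S|\log|S| .$$
*In particular, this holds for every $d$-trade.*

*Proof.* A trade satisfies the hypothesis, as we see by reducing its identities for monomials modulo 2. The constant polynomial shows that $|S|\ge2$. The case $d=1$ is trivial, so assume that $d\ge2$ and put $L=2^{d-1}$.

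A subspace $V\subseteq\mathbb F_2^{n+1}$ partitions $S$ into *classes*, according to the value of $v(x)$ modulo $V$. Call a class *small* if this value is nonzero and the class has at most $L/2$ points.

In one *round*, we choose $R\subseteq S$ by including each point independently with probability
$$\pi=\min\{1,\,(2C_1/L)\log|S|\},$$
and we replace $V$ by $V+\operatorname{span}v(R)$.

**Claim.** *In a round, each small class merges with another class with probability at least $1/2$.*

Fix a point $x$ in a small class. Choose a uniform matrix $\Phi\in\mathbb F_2^{(d-1)\times n}$, and let
$$H=\{z\in\mathbb F_2^n:\Phi(z+x)=0\}.$$
The indicator of $H$ has degree at most $d-1$. Multiplying it by each coordinate of $v(z)$ and using the hypothesis gives
$$\sum_{z\in S\cap H}v(z)=0.\tag{2}$$
Let $E$ be the event that $H$ contains no other point of the class of $x$. Each such point lies in $H$ with probability $1/L$, so $\Pr[E]\ge1/2$.

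Suppose that $E$ occurs. By (2), we can choose a minimal set $W\subseteq(S\cap H)\setminus\{x\}$ such that $v(x)\in V+\operatorname{span}v(W)$. It is nonempty because $v(x)\notin V$. Choose $x'\in W$ and put $T=W\setminus\{x'\}$, making both choices by a fixed rule. Minimality has two consequences:

- the vectors $v(z)$, for $z\in T\cup\{x\}$, are linearly independent;
- $v(x)+v(x')\in V+\operatorname{span}v(T)$.

Since $E$ occurs, $x'$ is outside the class of $x$. So this class merges with another whenever $R\supseteq T$.

Now fix a nonempty set $A\subseteq S$. The inclusion $A\subseteq T$ is possible only if the vectors $z+x$, for $z\in A$, are linearly independent. In that case $\Pr[A\subseteq H]=L^{-|A|}$. Therefore
$$\Pr[A\subseteq T\mid E]\le2L^{-|A|}\le(2/L)^{|A|}.$$
Fact 3.2, applied to the distribution of $T$ given $E$, proves the claim.

After a round, each small class is a union of old small classes. If it contains a class that merged, it contains at least two old classes. So if there were $M$ small classes and $M_1$ of them merged, at most $M-M_1/2$ small classes remain. By the claim, their expected number is at most $3M/4$.

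Start with $V=\{0\}$ and run $3d$ independent rounds. At the end:

- the expected dimension of $V$ is at most $3d\pi|S|$;
- the expected number of small classes is at most $(3/4)^{3d}|S|\le2^{-d}|S|$;
- there are at most $2|S|/L$ other nonzero classes.

The rank $r(S)$ is always at most $\dim V$ plus the number of nonzero classes. Taking expectations gives $r(S)\le(3d\pi+5\cdot2^{-d})|S|$. ∎

### 4.3 Counting Trades

**Lemma 4.5** (Counting). *Under (a) or (b), there are at most $2^{sw/2}$ $d$-trades of each size $w\le D$.*

*Proof.* The *$j$-closure* of a set $B$ consists of the points whose vector $(x^I)_{|I|\le j}$ lies in the real span of the vectors of $B$. A trade $S$ lies in the $j$-closure of some $B\subseteq S$ of size $h_j(S)\le D$. By Fact 3.1,
$$\text{this closure has fewer than }2^b\text{ points whenever }\sum_{i\le j}\binom bi>D.\tag{3}$$
In the descriptions below, we pad each list to its maximum length by repeating points.

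*Case (a).* Lemma 4.3 gives $|B|\le sw/(4n)$, so there are at most $2^{sw/4}$ choices for $B$. By (3) with $b=\lfloor s/4\rfloor$, there are then at most $2^{sw/4}$ choices for $S$.

*Case (b).* Here $D\le n^{19/18}$. Put $\lambda=2C_0d\,2^{-d}\log n$, so that Lemma 4.4 gives $r(S)\le\lambda w$. We describe $S$ in three stages.

1. List at most $\lambda w$ points with the same affine span over $\mathbb F_2$ as $S$. There are at most $2^{\lambda nw}$ choices, and the span has at most $2^{\lambda w}$ points.
2. Within that span, list the set $B$ for $j=2$. By Lemma 4.3, $|B|\le4\cdot2^{-d/6}w\le4n$. There are at most $2^{4\lambda nw}$ choices.
3. List the points of $S$ within the 2-closure of $B$. We may use (3) with $b=\lceil2\sqrt D\rceil\le3n^{2/3}\le3n2^{-d}$. There are at most $2^{bw}$ choices.

The total is at most $2^{(5\lambda n+b)w}$. This is at most $2^{sw/2}$ when $C$ is large enough. ∎

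## 5 A Nearly Matching Predictor

To show that Theorem 4.1 is nearly tight, we run the box predictor of [Kar23] on a random sample. Fix a partition into $k$ blocks. For $x,z\in\{0,1\}^n$ and $\omega\subseteq[k]$, let the *corner* $z_\omega$ agree with $z$ on the blocks in $\omega$ and with $x$ elsewhere.

We use the standard correlation bound (see [VW08]). If $f:\{0,1\}^n\to\{-1,1\}$ has correlation at least $\gamma$ with a cost-$c$ protocol under the uniform distribution, then
$$\mathbb E_{x,z}\prod_{\omega\subseteq[k]}f(z_\omega)\ge(\gamma2^{-c})^{2^k}.\tag{4}$$

**Theorem 5.1.** *Let $f$ be as above, and suppose that*
$$s=\frac{n-k\log(2k)}{2^k-1}\ge1,\qquad \alpha=(\gamma2^{-c})^{2^k}-k2^{-n/k}\ge0 .$$
*There is a predictor that uses $2^{n-s+1}$ uniform examples in expectation and has expected correlation at least $\alpha/e$ with $f$. Its output is either zero or a product of $2^k-1$ sample labels, selected without looking at any label.*

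*Proof.* Draw a Poisson number of examples with mean $2^{n-s+1}$. Each point then appears independently, with a probability $\pi\ge2^{-s}$. Put $N=2^{n/k}$.

Given a test point $x$, call $z$ *eligible* if it differs from $x$ in every block. Call an eligible $z$ *complete* if all corners with $\omega\ne\emptyset$ are in the sample. Choose a complete $z$ uniformly and output the product of those labels. If there is none, output zero.

Let $Y$ count the complete points. Two eligible points that agree in exactly $i$ blocks share $2^i-1$ of the required corners. Since $(2^i-1)/i$ increases with $i$, our choice of $s$ gives $\pi^{-(2^i-1)}\le(N/2k)^i$. Hence
$$\frac{\mathbb E\,Y^2}{(\mathbb E\,Y)^2}\le\sum_{i=0}^k\binom ki(N-1)^{-i}\pi^{-(2^i-1)}\le\Big(1+\frac1k\Big)^k\le e .$$
It follows that $\Pr[Y>0]\ge1/e$.

The distribution of the sample is invariant under permuting the values of any block. So $\Pr[Y>0]$ does not depend on $x$, and given $Y>0$ the chosen $z$ is uniform among eligible points. A uniform $z$ is ineligible with probability at most $k/N$. By (4), the correlation given $Y>0$ is at least $\alpha$. ∎

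Every complete $z$ is itself a sample point, so a prediction takes expected time $2^{n-s+k}\operatorname{poly}(n)$. For the concept of Theorem 4.1, we have $\gamma=1/5$ and $c=O(k\log n)$. The correlation is then $n^{-O(k2^k)}$, which is inverse polynomial for constant degree.

## 6 Random Examples, Arbitrary Distributions, Exact Learning

In the first two subsections, $(s,D)$ satisfies (a) or (b), $s\le n/2$, and $n$ is sufficiently large.

### 6.1 Learning from Random Examples

A *predictor* receives a labelled sample and an independent test point $x$, and it outputs a real number $h$. We require $\mathbb E\,h^2\le1$. Its *advantage* is $\mathbb E[h\,y(x)]$, where both expectations include the choice of the concept.

The predictor has *degree less than $D$* if, for each fixing of its coins and of all the unlabelled points, $h$ is a polynomial of degree less than $D$ in the labels. Circuit predictors are defined in the same way. The polynomial or circuit may depend arbitrarily on the unlabelled points.

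By Theorem 4.1, an agnostic learner for any of Classes 1–4, with correlation error $1/10$ and failure probability $1/100$, has advantage at least $1/20$.

**Theorem 6.1.** *Suppose that a predictor receives at most $2^{n-s}-1$ uniform examples.*

1. *If it has degree less than $D$, its advantage is at most $2^{1-s/4}$.*
2. *For every fixed $\Delta$ there is a $j$ such that, under (a), every predictor given by AND/OR/NOT circuits of depth $\Delta$ and size $2^{n^2}$ has advantage $O(2^{-s/2})$.*

*Proof.* The examples and the test point together form an $s$-sample. Except with probability $3\cdot2^{-s/2}$, its labels are $D$-wise independent and the test point is new. For each such choice of points, $h\,y(x)$ has mean zero in part 1. Cauchy–Schwarz bounds the contribution of the other choices by $(3\cdot2^{-s/2})^{1/2}\le2^{1-s/4}$.

For part 2, the event $h=y(x)$ is computed by a circuit of depth $\Delta+O(1)$ and size $O(2^{n^2})$. Braverman [Bra10] proved that $(\log(M/\varepsilon))^{O(\Delta^2)}$-wise independence fools depth-$\Delta$ circuits of size $M$ to within $\varepsilon$. Take $\varepsilon=2^{-n}$. Under (a) we have $D\ge n^{j/2}$, which suffices when $j$ is a large enough constant. With fully independent labels, the event has probability exactly $1/2$. ∎

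### 6.2 Membership Queries under Arbitrary Distributions

As in [Fel09], we make queries useless by concentrating the distribution on a sample.

**Theorem 6.2.** *There are a set $X$ of at least $2^{n-s-2}$ points and a random concept $y'$ with these properties.*

1. *With probability $1-O(2^{-n/2})$, $y'$ has correlation at least $1/5$ with the gate $g$ under the uniform distribution on $X$.*
2. *The entire truth table of $y'$ is $D$-wise independent.*

*Consequently, a polynomial of degree less than $D$ in the labels of all points other than $x$ has zero correlation with $y'(x)$.*

*Proof.* Draw $m=\lfloor2^{n-s}\rfloor$ uniform points. The expected number of repetitions is at most $m2^{-s}$. So some outcome $X$ has at least $m/2$ points and satisfies property 3 of Theorem 4.1. Fix it. Let $y'=y$ on $X$, and use independent uniform signs elsewhere. Property 2 of Theorem 4.1, with $Z=X$, gives the correlation. ∎

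In particular, consider a predictor of degree less than $D$ that obtains at most $\eta|X|$ labels through examples and nonadaptive queries. A test point uniform on $X$ is among them with probability at most $\eta$. Its advantage is therefore at most $\sqrt\eta$, even if it knows $X$. The basic predictor of [Kar23] is of this form.

### 6.3 Exact Learning and Compression

We finish with the bound against unrestricted algorithms. It uses the Exactly-$N$ protocol of Chandra, Furst and Lipton [CFL83]. Three parties, each with an integer in $[0,M]$ on the forehead, can test deterministically whether the sum equals a given value using $O(\sqrt{\log M})$ bits.

**Theorem 6.3.** *There is a constant $C_2$ such that, for all $k\ge3$ dividing $n$, the class $\Pi[k,C_2\sqrt n]$ has VC dimension $2^{n-n/k\pm O(\sqrt n)}$.*

*Proof.* A cost-$c$ protocol for one fixed partition has at most $2^c$ internal nodes. Each is described by a speaker and a table of $2^{n-n/k}$ bits. Counting protocols gives the upper bound.

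For the lower bound, let $t=\lceil3\sqrt n\rceil$. Choose a prime $P$ between $2^{n/k+\sqrt n}$ and twice that value. Choose $a_1,\dots,a_n$ independently and uniformly from $\{0,\dots,P-1\}$. For each set $B$ of $n/k$ coordinates, consider the map
$$z\mapsto\sum_{i\in B}a_iz_i\bmod P\qquad(z\in\{0,1\}^B).$$

An affine subspace of dimension $l$ over $\mathbb F_P$ contains at most $2^l$ Boolean points, because some $l$ coordinates determine its points. So a fiber with at least $2^t$ points contains $t+1$ affinely independent points. A fixed tuple of such points lies in one fiber with probability $P^{-t}$. The probability that any of the maps has a fiber this large is at most
$$2^n\cdot2^{(t+1)n/k}P^{-t}\le2^{n+n/k-3n}<1 .$$
Fix $a$ so that all fibers have fewer than $2^t$ points.

Let $\tau$ be the most frequent value of the integer $\sum_ia_ix_i$, and let $X$ be the set where it is attained. Then
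$$|X|\ge2^n/(nP)=2^{n-n/k-O(\sqrt n)}.$$

Let $f$ be any function that equals $-1$ outside $X$, and let $B_1,\dots,B_k$ be any balanced partition. Parties 1, 2 and 3 test whether $x\in X$ by running Exactly-$N$ on the partial sums over $B_1$, $B_2$ and $B_3\cup\dots\cup B_k$. If $x\notin X$, they output $-1$.

Otherwise, party 1 can deduce the partial sum over $B_1$ from $\tau$, and so knows the fiber containing $x_{B_1}$. Party 2 announces the index of $x_{B_1}$ within that fiber, using $t$ bits. Party 1 now knows $x$ and announces $f(x)$. The total cost is $O(\sqrt n)$, so the class shatters $X$. ∎

Give the points of $X$ independent random labels. Under the uniform distribution on $X$, any learner errs on half of the unseen points in expectation. So distribution-independent PAC learning needs $\Omega(|X|)$ examples or membership queries. Exact learning with equivalence queries inherits this bound up to a polynomial factor, by the usual simulation [Ang88]. By counting, some of these functions need $\Omega(|X|)$ bits in any exact compressed representation.
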